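# Sharp Bounds on the Harm of Information Spreading and Treatment in a Growing Single-Virus SWIRS Epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Susceptible-Warned-Infected-Recovered-Susceptible (SWIRS) model, a network is defended by warning healthy nodes and treating infected ones. We determine how much these measures can increase the total infection over a finite horizon, compared with no warnings and no treatment. Consider one virus in one population. Suppose that the outbreak is not yet declining and that warned nodes are no easier to infect than susceptible ones. Then, for all rates, horizons and policies, warnings can at most triple the total infection, and warnings together with treatment can at most quadruple it. Both constants are sharp. They are approached, under slow loss of immunity, by policies that act at full strength and then stop. With two viruses, or with two clusters and weighted links, warnings can increase the total by an arbitrarily large factor. With one virus, permanent immunity and no treatment, earlier warnings are never worse on any network.

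## 1. Introduction

Malware in a computer network is fought with patches and with information. A warned user is harder to infect, passes the warning on, and eventually installs protection. Each of these effects lowers the current infection rate. However, an outbreak also produces immunity, so a smaller first wave leaves more nodes for the second. Over a fixed planning horizon, a protective measure can therefore increase the total infection.

Taynitskiy et al. (2020) combined the spreading of warnings and of two viruses in the SWIRS model. Their Lemma 1 asserts that, along an optimal trajectory, warning or treating a node always has non-negative marginal value. From this they derive policies that begin at full strength and are later switched off. Their experiments measure the benefit by the total infection $I_{total}$, among other quantities.

The goal of this work is to find the strongest guarantee on $I_{total}$ that the model supports. The guarantee that warnings never hurt is false. For one virus and an outbreak that is not yet declining, it can be replaced by a bound that involves no parameter of the model. The factor is **3** for warnings and **4** when treatment is also allowed, and neither number can be lowered. No constant works for two viruses or for two clusters.

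Several earlier works are close to this question. For the SIR model, Britton and Leskelä (2022, Theorem 2), building on Chikina and Pegden (2020), show that reducing contacts never raises the final size above its uncontrolled value. Eshghi et al. (2014) prove that single-threshold patching is optimal in clustered networks with permanent immunity. When susceptibles are replenished, Hollingsworth et al. (2020) show that temporary non-immunizing control of an endemic infection can increase cumulative incidence, which they call the divorce effect. Rebounds caused by vaccination are studied by Pandey and Medlock (2015) and Castioni and Arenas (2025), and for two strains by Zarnitsyna et al. (2018).

Thus the possibility of harm is known. To our knowledge, the universal bounds and their sharpness are new. The proof has to handle a reference epidemic that oscillates, and warned nodes whose protection is only partial.

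Section 2 formulates the model, states the results for one population and proves the upper bounds. Section 3 treats networks of clusters. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2. Deterministic population model

### 2.1 Model formulation

The non-negative fractions $S,W,I_1,I_2,R$ sum to one and satisfy

$$
\begin{aligned}
\dot S&=-(kW+u_3)S-\beta_1^SSI_1-\beta_2^SSI_2+\gamma R,\\
\dot W&=(kW+u_3)S-\beta_1^WWI_1-\beta_2^WWI_2-\sigma_3W,\\
\dot I_1&=(\beta_1^SS+\beta_1^WW-\varepsilon I_2-\sigma_1-u_1)I_1,\\
\dot I_2&=(\beta_2^SS+\beta_2^WW+\varepsilon I_1-\sigma_2-u_2)I_2,\\
\dot R&=(\sigma_1+u_1)I_1+(\sigma_2+u_2)I_2+\sigma_3W-\gamma R.
\end{aligned}\tag{1}
$$

All rates are non-negative, $\sigma_1,\sigma_2>0$, and $\beta_q^W\le\beta_q^S$. The treatments $u_1,u_2$ and the warning campaign $u_3$ are measurable functions with values in $[0,1]$.

The *reference solution*, marked by a bar, has no warnings and no treatment. It has the same $I_1(0),I_2(0),R(0)$, zero controls, $\bar W\equiv0$ and $\bar S(0)=S(0)+W(0)$. If $W(0)=0$, it is the uncontrolled solution. We study the ratio

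$$
\rho(T)=\frac{I_{total}}{\bar I_{total}},\qquad I_{total}=\int_0^T(I_1+I_2)\,dt .
$$

In the *one-virus model* we have $I_2\equiv0$ and $I_1(0)>0$. We then write $I,\sigma,u$ for $I_1,\sigma_1,u_1$, and put $\beta_1^S=\beta$ and $\beta_1^W=\eta\beta$ with $\eta\in[0,1]$. The outbreak is *not yet declining* if

$$
\beta\bar S(0)\ge\sigma. \tag{G}
$$

A *one-switch policy* uses a single control, equal to $1$ on an initial interval and to $0$ afterwards.

### 2.2 Bounds on the total infection

**Proposition 1.** *In the one-virus model under (G), for all rates, controls and $T>0$,*

$$\rho(T)\le4 .$$

*If no treatment is used, then*

$$\rho(T)\le 3 .$$

**Proposition 2.** *Consider the one-virus model with $W(0)=0$ and one-switch policies. For suitable rates, initial states and horizons:*

- *(a) under (G), warnings alone give $\rho(T)$ arbitrarily close to $3$;*
- *(b) under (G), treatment alone gives $\rho(T)$ arbitrarily close to $4$;*
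- *(c) without (G), treatment alone gives arbitrarily large $\rho(T)$.*

*In these examples $\eta\in[0,1]$ and $k/\sigma_3\in[0,1)$ can be prescribed. The triple $(\beta/\sigma,S(0),I(0))$ can be taken arbitrarily close to $(\beta_0,1/\beta_0,0)$, for any $\beta_0>1$.*

**Proposition 3.** *With two viruses, warnings alone give arbitrarily large $\rho(T)$, even when $\gamma=0$ and $R(0)=0$.*

Propositions 2 and 3 are proved in Section 4. The proof of Proposition 1 uses four auxiliary lemmas.

### 2.3 Reduction to an oscillator

Assume (G), so that $\beta>\sigma$. By continuity in $\gamma$, we may assume $\gamma>0$. The proof does not use the upper bound $1$ on the controls, so we choose the time unit with $\sigma+\gamma=1$. Put

$$
z=\beta I,\quad z^*=\gamma(\beta-\sigma),\quad y=\log(z/z^*),\quad y_0=y(0),\quad C(t)=\int_0^tz .
$$

Then $\rho=C/\bar C$. Define

$$
D(y)=\gamma y+z^*(e^y-1),\qquad U(y)=z^*(e^y-1-y).
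$$

The function $D$ is increasing, $U\ge0$, $dU/dy=z-z^*$, and $D\ge U$ for $y\ge0$. Finally, let

$$
a=\beta\bar S(0)-\sigma+D(y_0),\qquad x=C-z^*t-a,\qquad r=\sqrt{2U(\max\{y_0,0\})}.
$$

**Lemma 1.** *There is a function $V\ge0$, identically zero for the reference solution, such that*

$$
\dot x=z-z^*,\qquad \dot y=-x-D(y)-V. \tag{2}
$$

*If $u\equiv0$, then $Ve^{C}$ is non-decreasing.*

*Proof.* Let $\dot Q=\sigma I-\gamma Q$ with $Q(0)=R(0)$. Then $R\ge Q$. Define the non-negative functions

$$
\Pi=(1-\eta)W+R-Q,\qquad \omega=\beta\Pi+u,\qquad V=\omega+\gamma\int_0^t\omega .
$$

Since $S+\eta W=1-I-Q-\Pi$, we have $\dot y=\beta-\sigma-z-\beta Q-\omega$. Add $\gamma$ times the integral of this identity, and use $\beta(Q+\gamma\int_0^tQ)=\beta R(0)+\sigma C$. The result is

$$
\dot y+\gamma(y-y_0)=\beta\bar S(0)-\sigma+z(0)-z+z^*t-C-V,
$$

which is (2). If $u\equiv0$, then (1) gives

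$$
\dot V/\beta=(1-\eta)(kW+u_3)S+\big(\eta\sigma_3+(1-\eta)\gamma\big)W-\eta(1-\eta)zW\ge-z\Pi .
$$

Hence $\dot V\ge-zV$. ∎

The growth rate $p=d\bar y/dt$ of the reference solution satisfies

$$
\dot p=z^*-\bar z-(\gamma+\bar z)p,\qquad p(0)\ge0. \tag{3}
$$

In particular, the energy $p^2/2+U(\bar y)$ is non-increasing. Let

$$
t_1=\inf\{t\ge0:p(t)<0\},\qquad t_2=\inf\{t>t_1:p(t)>0\},
$$

with $\inf\emptyset=\infty$. These are the times of the first peak of the reference solution and of the trough that follows it.

**Lemma 2.** *We have $C(t)\le2\bar C(t)$ for $t\le t_2$.*

*Proof.* **Step I.** We show that $p\bar C\le2\bar z$ for $t\le t_2$. This is clear after $t_1$, where $p\le0$. Before $t_1$, (3) gives

$$
\ddot p+(\gamma+\bar z)\dot p=-\bar zp(1+p)\le0 .
$$

So $p$ is first non-decreasing and concave, and then non-increasing. Either phase may be empty. As $p\ge0$, the function $p(s)/s$ is non-increasing for $0<s\le t_1$. Thus $\bar y(t)-\bar y(s)\ge p(t)(t-s)/2$ for $s\le t\le t_1$, and

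$$
p(t)\bar C(t)\le p(t)\bar z(t)\int_0^te^{-p(t)(t-s)/2}\,ds\le2\bar z(t).
$$

**Step II.** We use a nonlinear version of Sonin's energy argument (Szegő, 1975, §7.31). Put

$$
w=y-\bar y,\qquad\delta=C-\bar C,\qquad \Psi=\bar z(e^w-1-w)+\delta^2/2 .
$$

Then $w(0)=\delta(0)=0$ and $\dot\delta=\bar z(e^w-1)$. Where $w>0$, (2) gives $\dot w\le-\delta$. Writing $p_+=\max\{p,0\}$, we obtain there

$$
\dot\Psi=p\bar z(e^w-1-w)+\bar z(e^w-1)(\dot w+\delta)\le p_+\Psi .
$$

By Step I, $\frac{d}{dt}\bar C^2\ge p_+\bar C^2$ for $t\le t_2$.

At the left endpoint of a component of $\{w>0\}$ we have $w=0$. We also have $\delta\le0$ there, since otherwise $w$ would decrease. As $\delta\ge-\bar C$, it follows that $\Psi\le\bar C^2/2$ at this endpoint. The two differential inequalities preserve this bound along the component, up to time $t_2$. Hence $\delta\le\bar C$ on the closure of $\{w>0\}$, up to that time. Elsewhere $\delta$ is non-increasing and $\bar C$ is increasing. ∎

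### 2.4 Estimates for the later waves

The next lemma bounds the reference solution from below.

**Lemma 3.** *If $t_2<\infty$, there is $t_*\in(t_1,t_2)$ with $\bar y(t_*)=0$ and $d:=\bar x(t_*)>0$. For every $T\ge t_*$,*

$$
\bar x(T)\ge-d,\qquad \bar C(T)\ge\max\{\,d,\ a+d,\ 2d-r+r^2/2\,\}. \tag{4}
$$

*Proof.* The reference solution is not the equilibrium $(\bar y,p)=(0,0)$. By (3), the zeros of $p$ are therefore simple, and $\bar y(t_1)>0>\bar y(t_2)$. This gives $t_*$, and (2) gives $d=-p(t_*)>0$.

The energy bound yields $|p|\le d$ after $t_*$. At such times, $\bar x=-p-D(\bar y)\ge-d$ whenever $\bar y\le0$. When $\bar y>0$, the function $\bar x$ increases. This proves the first inequality.

Clearly $\bar C(t_*)=z^*t_*+a+d\ge a+d$. Let $t_0\le t_1$ be the first time at which $\bar y\ge0$. Then $p(t_0)\ge0$ and $U(\bar y(t_0))=r^2/2$. Consequently,

$$
\bar C(t_*)\ge\bar x(t_*)-\bar x(t_0)=d+p(t_0)+D(\bar y(t_0))\ge d+p(t_0)+r^2/2 .
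$$

The energy bound also gives $d\le p(t_0)+r$, and (4) follows. ∎

The last lemma concerns the controlled solution. Part (a) says that protection reduces a later wave. Part (b) says that the first wave can be made small only by providing protection.

**Lemma 4.**

*(a) Suppose that $b<\tau$, $y(b)=0$ and $y>0$ on $(b,\tau]$. Suppose also that $V(t)\ge\nu e^{-(x(t)-x(b))}$ on $[b,\tau]$, where $\nu\in[0,1]$. Then $x(\tau)\le-x(b)-\nu$.*

*(b) If $y_0>0$ and $\theta$ is the first zero of $y$, then $C(\theta)+\sup_{[0,\theta]}V\ge r$.*

*Proof.* (a) Put $m=-x(b)$ and $\xi=x-x(b)$. On $[b,\tau]$ the function $\xi$ increases from $0$ to some $\Delta>0$. From (2) and $D\ge U$,

$$
\frac{d}{dt}\big(U(y)e^{\xi}\big)\le\dot\xi\,\big((m-\xi)e^\xi-\nu\big).
$$

Integration gives $0\le(m+1)(e^\Delta-1)-\Delta e^\Delta-\nu\Delta$. Equivalently,

$$
m\ge\Delta-1+(1+\nu)\frac{\Delta}{e^\Delta-1}.
$$

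We claim that the right side is at least $(\Delta+\nu)/2$. Both expressions are affine in $\nu$, so it suffices to check $\nu=0$ and $\nu=1$. These cases read

$$
(2-\Delta)(e^\Delta-1)\le2\Delta,\qquad(3-\Delta)(e^\Delta-1)\le4\Delta .
$$

The first left side equals $2\Delta+\sum_{n\ge2}(2-n)\Delta^n/n!$, which is at most $2\Delta$. The second equals

$$
3\Delta+\sum_{n\ge2}\frac{(3-n)\Delta^n}{n!}\le3\Delta+\Delta\Big(\frac\Delta2-\frac{\Delta^3}{24}\Big)\le\frac{11}{3}\Delta .
$$

The claim follows, and so $x(\tau)=\Delta-m\le m-\nu$.

(b) Let $V_m=\sup_{[0,\theta]}V$, and let $s$ be the last time in $[0,\theta]$ with $y=y_0$. On $[s,\theta]$ we have $D(y)\le D(y_0)\le a$, by (G). Thus $-\dot y\le C+V_m$. Since $0\le z-z^*\le\dot C$ there,

$$
-\frac d{dt}U(y)\le\dot C\,(C+V_m).
$$

Integration gives $r^2\le(C(\theta)+V_m)^2$. ∎

**Proof of Proposition 1.** By Lemma 2 we may assume $T>t_2$. By (4),

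$$
C(T)-\bar C(T)=x(T)-\bar x(T)\le x(T)+d .
$$

It therefore suffices to bound $x(T)+d$ by $3\bar C(T)$ in general, and by $2\bar C(T)$ when $u\equiv0$.

**Step I: no wave.** Suppose that $y\le0$ on $[0,T]$. Then $r=0$, so $2d\le\bar C(T)$. The function $x$ is non-increasing, and Lemma 2 gives $x(T)\le x(t_*)\le d+\bar C(t_*)$. Hence $x(T)+d\le2\bar C(T)$.

In all other cases,

$$
x(T)\le\sup\{x(\tau):\tau\le T,\ y(\tau)>0\},
$$

because $x$ is non-increasing where $y\le0$. We fix such a $\tau$ and bound $x(\tau)+d$.

**Step II: the initial wave.** Suppose that $y>0$ on $[0,\tau]$. On this interval,

$$
\frac d{dt}\big(x^2/2+U(y)\big)=-(z-z^*)(D(y)+V)\le0 .
$$

Since $x(0)=-a\le0$, we get $x(\tau)\le a+r$. Lemma 4(b), applied to the reference solution, gives $r\le\bar C(t_*)$. Together with (4), this yields $x(\tau)+d\le2\bar C(T)$.

**Step III: a later wave.** Otherwise, let $b$ be the last zero of $y$ before $\tau$. Put $c=C(b)+z^*(T-b)\ge0$. Then

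$$
-x(b)=a+z^*T-c=\bar C(T)-\bar x(T)-c\le\bar C(T)+d-c .
$$

For every $\nu$ allowed in Lemma 4(a), we obtain

$$
x(\tau)+d\le\bar C(T)+2d-c-\nu. \tag{5}
$$

The value $\nu=0$ is always allowed, and $d\le\bar C(T)$. This proves $\rho(T)\le4$.

**Step IV: no treatment.** Let $u\equiv0$. By (4) and (5), it remains to find an allowed $\nu$ with

$$
c+\nu\ge r-r^2/2 .
$$

If $c\ge r$, take $\nu=0$. If $c<r$, then $y_0>0$, and Lemma 4(b) gives $\sup_{[0,b]}V\ge r-c$. Since $Ve^C$ is non-decreasing, for $t\in[b,\tau]$ we have

$$
V(t)\ge(r-c)e^{-C(t)}\ge(r-c)e^{-c}\,e^{-(x(t)-x(b))}.
$$

So $\nu=\min\{1,(r-c)e^{-c}\}$ is allowed. Using $e^{-c}\ge1-c$ and $c(r-c)\le r^2/4$, we find

$$
c+\nu\ge\min\{1,\ r-r^2/4\}\ge r-r^2/2 .
$$

This proves $\rho(T)\le3$. ∎

## 3. SWIRS model on a meta-population network

Consider one virus, no treatment, and finitely many clusters indexed by $j$. Non-negative matrices $A$ and $B$ describe the information links and the infection links. With $R_j=1-S_j-W_j-I_j$ and $W_j(0)=0$, the equations are

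$$
\begin{aligned}
\dot S_j&=-(\alpha_j+\beta\phi_j)S_j+\gamma R_j,\\
\dot W_j&=\alpha_jS_j-(\eta\beta\phi_j+\sigma_3)W_j,\\
\dot I_j&=\beta\phi_j(S_j+\eta W_j)-\sigma I_j,
\end{aligned}\tag{6}
$$

where $\alpha_j=u_{3j}+k\sum_lA_{jl}W_l$ and $\phi_j=\sum_lB_{jl}I_l$. Here $I_{total}=\sum_j\int_0^TI_j$.

**Proposition 4.** *Let $\gamma=0$. Suppose that two campaigns start from the same state and satisfy $\int_0^tu_{3j}\ge\int_0^t\tilde u_{3j}$ for all $j$ and $t\le T$. Then, for all $j$ and $t\le T$,*

$$
\int_0^tI_j\le\int_0^t\tilde I_j,\qquad\int_0^tW_j\ge\int_0^t\tilde W_j .
$$

*In particular, warnings never increase $I_{total}$.*

*Proof.* We use a threshold coupling in the manner of Sellke (1983). See Kendall and Saunders (1983) for related monotonicity results on competing epidemics.

**Step I.** Regard $\alpha$ and $\phi$ as prescribed inputs to one cluster. Take independent random times $\tau,\tau_1,\tau_2,E$ with hazard rates $\alpha$, $\eta\beta\phi$, $(1-\eta)\beta\phi$ and $\sigma_3$. Generate them by inverting the integrated hazards at fixed exponential thresholds.

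Then (6) is the forward equation of the following process. A susceptible node is warned at $\tau$ and, unless infected, recovers at $\tau+E$. The time $\tau_1$ infects a susceptible or warned node. The time $\tau_2$ infects only a susceptible node.

An initially susceptible node has been infected by time $t$ exactly when

$$
\tau_2\le\min\{t,\tau\}\quad\text{or}\quad\tau_1\le\min\{t,\tau+E\}.
$$

Let $F(t)$ be the probability of this event. The time that the node has spent warned is

$$
\mathbf 1_{\{\tau<\tau_2\}}\min\{E,(\min\{t,\tau_1\}-\tau)_+\}.
$$

If $\int_0^t\alpha$ is raised and $\int_0^t\phi$ is lowered for all $t$, then $\tau$ decreases and $\tau_1,\tau_2$ increase. So $\int_0^tW$ increases and $F$ decreases. The function $Z=\int_0^tI$ solves $\dot Z+\sigma Z=I(0)+S(0)F$, so it also decreases.

**Step II.** For each campaign, start from $W=I=0$ and repeatedly solve (6), computing the inputs from the previous iterate. By Step I and induction, every pair of iterates satisfies the stated inequalities. The iterates lie in $[0,1]$, and the norms $e_n$ of their successive differences satisfy $e_{n+1}(t)\le K\int_0^te_n$ for a constant $K$. Hence they converge uniformly to the solutions. ∎

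This recovers part of the policy structure proposed by Taynitskiy et al. (2020), on every network. Under the assumptions of Proposition 4, consider the cost

$$
\sum_j\int_0^T\big(f_jI_j-L_jW_j+h_j(u_{3j})\big)\,dt,
$$

with constants $f_j,L_j\ge0$ and continuous $h_j$. Replacing each $u_{3j}$ by its non-increasing rearrangement preserves $\int h_j(u_{3j})$ and does not lower any $\int_0^tu_{3j}$. So nothing is lost by using only non-increasing campaigns.

When immunity is temporary, even the bound of Proposition 1 fails on networks.

**Proposition 5.** *In (6) with $\gamma>0$, two clusters and a weighted triangular matrix $B$, a one-switch warning campaign can give arbitrarily large $\rho(T)$. The infection can start in a single cluster that satisfies (G).*

The proof is Example IV below.

## 4. Extremal examples

### 4.1 Slow loss of immunity

When susceptibles are replenished slowly, an epidemic is close to a conservative oscillator. This scaling is classical (Schwartz and Smith, 1983). Here the oscillator is

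$$
y''=1-e^y. \tag{7}
$$

Fix $\beta>1$, $\eta\in[0,1]$ and $k<\sigma_3$. Put $\sigma=1-\gamma$ and $\mu=\sqrt{z^*}$, and let $\gamma\to0$, so that $\gamma/\mu^2\to1/(\beta-1)$. Primes denote derivatives in the slow time $s=\mu t$.

**Lemma 5.** *Let $y,\bar y$ solve (7) on a bounded interval $[0,s_0]$. Suppose that either*

- *(a) $y(0)=\bar y(0)$ and $y'(0)<\bar y'(0)$, or*
- *(b) $y(0)<\bar y(0)$ and $y'(0)=\bar y'(0)$.*

*Then $\beta I/\mu^2$ and $\beta\bar I/\mu^2$ can be made arbitrarily close to $e^y$ and $e^{\bar y}$ in $L^1(0,s_0)$, with $\mu$ arbitrarily small and $W(0)=0$. Only $u_3$ is used in case (a), and only $u$ in case (b). The control is constant on an initial interval and zero afterwards. Condition (G) holds exactly when $\bar y'(0)\ge0$.*

*Proof.* Put $P=\bar y'(0)$, $\beta S(0)=\sigma+\mu P$ and $\beta I(0)=\mu^2e^{\bar y(0)}$. Fix $L,\ell>0$. For $s\le\ell$, apply $u_3=\mu^2L/\ell$ in case (a), or $u=\mu L/\ell$ in case (b).

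The following estimates hold for $t\le s_0/\mu$. Since $\dot S+\dot W\le\gamma$, the growth rate of $I$ is at most $O(\mu)$, and so $I=O(\mu^2)$. Since $\dot W\le u_3-(\sigma_3-k)W$, also $W=O(\mu^2)$. It follows that $S=1/\beta+O(\mu)$ and that $\log(\beta I/\mu^2)$ is bounded.

In case (a), integrating the equations for $W$ and $R-Q$ gives

$$
(\sigma_3-k/\beta)\int_0^tW=\frac1\beta\int_0^tu_3+O(\mu^2),\qquad V=\beta\sigma_3\int_0^tW+O(\mu^2).
$$

In case (b), $W=0$ and $V=u+O(\mu^2)$. Thus $V/\mu=v+O(\mu)$, where, respectively,

$$
v(s)=\frac{\sigma_3L}{\sigma_3-k/\beta}\min\{s/\ell,1\},\qquad v(s)=\frac L\ell\,\mathbf 1_{[0,\ell]}(s).
$$

The derivation of (2) does not use (G). With $X=x/\mu$, Gronwall's inequality shows that its solutions converge, as $\mu\to0$, to those of

$$
X'=e^y-1,\qquad y'=-X-v,\qquad X(0)=-P .
$$

The reference solution corresponds to $v=0$. Now let $\ell\to0$. In case (a), the control lowers the initial velocity by an amount proportional to $L$. In case (b), it lowers the initial position by $L$. Choosing $L$ suitably completes the proof. ∎

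Multiplying all rates and the control by one constant only changes the time unit. Hence these controls can be turned into one-switch policies with the same ratio $\rho$.

A solution of (7) has *amplitude* $\kappa>0$ if $(y')^2/2+e^y-1-y=\kappa^2/2$. It is periodic, is symmetric about its extrema, and crosses zero with speed $\kappa$. Moreover,

$$
\int_0^{s}e^y=s+y'(0)-y'(s). \tag{8}
$$

We need two properties as $\kappa\to\infty$.

**Property 1.** *A positive excursion lasts $o(1)$.*

Let $\tau_+$ be its length and $y_+=O(\log\kappa)$ its height. On the excursion $y$ is concave, so it lies above the two chords to its maximum. Therefore $2\kappa=\int(e^y-1)\ge\tau_+\kappa^2/(2y_+)$.

**Property 2.** *A negative excursion lasts $2\kappa+o(1)$, and $\int e^y=o(1)$ over it.*

By (8), its length is $\tau_-=2\kappa+\int e^y$. Its depth is at least $\kappa^2/2$, and $y$ is convex there. Comparison with the two chords to its minimum gives $\int e^y\le2\tau_-/\kappa^2$.

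In Examples I–III, the reference $\bar y$ has amplitude $n+1$, with $\bar y(0)>0$ and $\bar y'(0)=P$. It crosses zero at time $o(1)$ and then stays negative until time $2n+2+o(1)$. For any horizon $s_0=2n+o(1)$, (8) and Property 2 give

$$
\int_0^{s_0}e^{\bar y}=n+1+P+o(1),\qquad n\to\infty. \tag{9}
$$

**Example I: warnings nearly triple the infection.** Take $P=\sqrt{2n+1}$, and use warnings to make $y'(0)=0$. The new amplitude is $n$. Let $s_0$ be the second downward zero of $y$, so that $s_0=2n+o(1)$. By (8) and (9), the ratio is

$$
\frac{3n+o(1)}{n+1+\sqrt{2n+1}+o(1)}\longrightarrow3 .
$$

The campaign slightly reduces the remaining half of the first wave. As a result, the whole second wave arrives before the horizon instead of just after it.

**Example II: treatment nearly quadruples the infection.** Take $P=0$, and use treatment to lower $y(0)$ to the minimum of the orbit of amplitude $2n$. The first downward zero of $y$ is at $s_0=2n+o(1)$. By (8), $\int_0^{s_0}e^y=4n+o(1)$, so the ratio tends to $4$.

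**Example III: a declining outbreak.** Take $P=-n$, and use treatment to lower $y(0)$ to $0$. The new amplitude is $n$. Let $s_0=2n+o(1)$ be one period. Then $\int_0^{s_0}e^y=s_0$, while (9) equals $1+o(1)$.

With Lemma 5, applied with $\beta=\beta_0$, these examples prove Proposition 2. ∎

### 4.2 Two clusters

**Example IV.** Let cluster 1 follow Example I, with the same $s_0$, so that $y(s_0)=0$. After $s_0$, the reference $\bar y$ is increasing and remains negative for a time $2+o(1)$. Property 2 therefore gives $e^{\bar y(s_0)}\to0$ as $n\to\infty$. We fix $n$ and use cluster 2 to amplify this difference.

Let $A$ be the identity matrix, give no warnings in cluster 2, and take

$$
B=\begin{pmatrix}1&0\\2\mu b&2\end{pmatrix},\qquad M=\frac{2\beta-1}{\beta-1},
$$

with $b>0$ chosen below. For cluster 2, put $\chi=\beta I_2/\mu^2$ and $\psi=(2\beta S_2-\sigma)/\mu$. Choose $\chi(0)=0$ and $\psi(0)=-Ms_0$. In the limit of Lemma 5, taken on $[0,s_0+1]$, system (6) becomes

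$$
\chi'=\psi\chi+be^{y},\qquad\psi'=M-2\chi .
$$

The number $M$ is arbitrarily large for $\beta$ near $1$, while the limit $y$ does not depend on $\beta$. Define

$$
\chi_0(s)=b\,e^{M(s-s_0)^2/2}\int_0^se^{y(\tau)-M(\tau-s_0)^2/2}\,d\tau .
$$

Variation of constants gives, on $[0,s_0+1]$,

$$
\chi_0\exp\Big(-2\int_0^{s_0+1}\!\!\int_0^s\chi_0(\tau)\,d\tau\,ds\Big)\le\chi\le\chi_0 .
$$

Fix $K>0$, set $b=KM^{3/2}e^{-M/2}/\sqrt{2\pi}$, and let $M\to\infty$. By Laplace's method, $\int_0^s\chi_0\to0$ for $s<s_0+1$, and $\int_0^{s_0+1}\chi_0\to Ke^{y(s_0)}$. The double integral tends to zero by dominated convergence. Hence $\int_0^{s_0+1}\chi\to K$.

The same computation gives the limit $Ke^{\bar y(s_0)}$ for the reference solution. The contribution of cluster 1 does not depend on $K$. For large $K$, the ratio at the horizon $s_0+1$ is therefore close to $e^{-\bar y(s_0)}$, which is unbounded in $n$. This proves Proposition 5. ∎

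### 4.3 Two viruses

**Example V.** Here warnings reduce a small outbreak that was slowing down a large one. A related two-strain mechanism appears in Zarnitsyna et al. (2018).

In (1), set the controls, $R(0)$, $\gamma$, $k$, $\varepsilon$ and $\beta_q^W$ to zero. Take $\sigma_1=\sigma_2=1$, $\beta_2^S=2$, and $\beta_1^S=\beta$ slightly greater than $1$. Fix $I_1(0)=i\in(0,1-1/\beta)$, and let $I_2(0)=\iota$ tend to zero. The reference solution has $\bar S(0)=1-i-\iota$. In the warned solution, enough nodes are initially warned to make $S(0)=1/\beta$.

Put $Z_q=\int_0^tI_q$ and $\Phi(S)=\log S-\beta S$. The function $\Phi$ increases up to $1/\beta$ and then decreases. Both solutions satisfy

$$
S=S(0)e^{-\beta Z_1-2Z_2},\qquad S+I_1+I_2+Z_1+Z_2=S(0)+i+\iota,
$$

and hence

$$
\Phi(S)\ge\Phi(S(0))-\beta(i+\iota)-2Z_2. \tag{10}
$$

For $\iota=0$, the function $S$ decreases to the root $S_\infty<1/\beta$ of $\Phi(S_\infty)=\Phi(S(0))-\beta i$. The same holds for the reference solution. Thus $\bar S_\infty<S_\infty$, and both tend to $1$ as $\beta\to1$. Choose numbers $a_1,a_2,a_3$ and a horizon with

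$$
0<2\bar S_\infty-1<a_1<a_2<a_3<2S_\infty-1,\qquad T=a_2^{-1}\log(1/\iota).
$$

In the reference solution, continuous dependence and the monotonicity of $\bar S$ give $2\bar S-1\le a_1$ after a time independent of small $\iota$. So $\bar Z_2(T)=O(\iota e^{a_1T})\to0$. By (10), $\bar S(T)\ge\bar S_\infty-o(1)$, and hence

$$
\bar I_{total}\le1-\bar S_\infty+o(1).
$$

In the warned solution, (10) gives a number $\zeta\in(0,1/100)$, independent of small $\iota$, such that $2S-1\ge a_3$ while $Z_2\le\zeta$. So $Z_2$ reaches $\zeta$ by the time $a_3^{-1}\log(1/\iota)+O(1)$.

For $\beta$ near $1$, (10) also gives $S\ge3/4$ while $Z_2\le1/100$, because $\log(3/4)-3/4<-1.03$. During that period $\dot I_2\ge I_2/2$, and so $\dot Z_2\ge Z_2/2$. Thus $Z_2$ reaches $1/100$ after a further bounded time, which is before $T$ for small $\iota$. We conclude that

$$
\liminf_{\iota\to0}\rho(T)\ge\frac1{100(1-\bar S_\infty)} .
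$$

The right side is unbounded as $\beta\to1$. This proves Proposition 3. ∎

**Remark.** By continuity at fixed $T$, all rates in Example V can be made positive. The example also shows that the adjoint inequality $\lambda_W\ge\lambda_S$ in Lemma 1 of Taynitskiy et al. (2020) needs further assumptions. Take the cost $I_{total}+\sum_iK_i\int_0^Tu_i$ with large constants $K_i$. The zero control is then optimal, since $I_{total}$ is Lipschitz in the $L^1$ norm of the controls. Along it, $\lambda_W(0)-\lambda_S(0)$ is minus the derivative of $I_{total}$ as initial mass moves from $S$ to $W$. By the mean value theorem, $\lambda_W(0)<\lambda_S(0)$ for some initial state between the two in Example V.

## 5. Conclusions

For one virus in one population, with $\beta^W\le\beta^S$ and an outbreak that is not yet declining, the worst-case factor by which warnings increase the total infection is exactly 3. With treatment it is exactly 4. These are statements about arbitrary policies, and the extremal policies are not claimed to be optimal for any cost. No such constant exists for two viruses or for two clusters with weighted links. With one virus, permanent immunity and no treatment, warnings are harmless on every network.

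Two questions remain open. We do not know whether the bound 3 for warnings alone holds without (G). Also, Examples I and II start near the epidemic peak with some nodes already immune, so the best constants under the extra restriction $R(0)=0$ may be smaller.
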